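# Polylogarithmic Throughput Guarantees for Back-Pressure Power Control With Arbitrary Reciprocal Gains and Bounded Total Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Throughput-optimal control of a multihop wireless network calls for maximizing a backlog-weighted sum of link rates in every slot. Without geometric assumptions on the gains, this problem is hard even to approximate. We show that end-to-end throughput can nevertheless be approximated. Consider $N$ nodes with an arbitrary symmetric matrix of signal-to-noise ratios, in which any two nodes may form a link. Suppose that power is limited per link, or that each node uses one link at a time. Then any traffic of total rate at most one nat per channel use that could be routed without interference can be carried with interference, after division by $O(\log^2N)$ for one destination, or by $O(\log^3N)$ for any number of destinations. A polynomial-time back-pressure policy achieves this. For one destination it attains the whole stability region within a factor $O((1+R)\log^2N)$, where $R$ is the peak link rate. The exponent 2 in the comparison with the interference-free network is optimal when nodes use one link at a time. Approximating the throughput becomes polynomially hard, unless NP = ZPP, if symmetry is dropped, if $R$ is unrestricted, or if per-node power limits are combined with multipacket reception.**

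***Index Terms*—Approximation algorithms, back-pressure routing, channel reciprocity, cross-layer design, max-flow min-cut, NP-hard problems, power control.**

## I. Introduction

Back-pressure routing [20] stabilizes a network whenever the traffic lies inside its stability region, and it does so without knowing the traffic. In a wireless network with power control, the price is a hard computation in every slot: the powers must maximize the sum of the link rates weighted by the differential backlogs [19].

Matskani, Sidiropoulos, and Tassiulas [18] named this problem *back-pressure power control* (BPPC), proved it NP-hard, and gave convex approximation algorithms that perform well in simulation. They did not obtain a guarantee on throughput. The polylogarithmic guarantees known to us assume that path loss is governed by a distance [4], [6], [9], [12], or nearly so [2]. Walls, shadowing, and reflections destroy that structure. For arbitrary gains, link selection contains the independent set problem [7], [16], which suggests that no useful guarantee exists.

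Our starting point is a remark in the hardness proof of [18]. Strong crosstalk between two links is also a strong channel from the transmitter of one to the receiver of the other. The proof neutralizes such channels by giving them zero differential backlog. When any two nodes may form a link, the backlogs $W_i$ of a single flow cannot do this, because

$$(W_i-W_{j'})+(W_{i'}-W_j)=(W_i-W_j)+(W_{i'}-W_{j'}).$$

Interference that travels towards the destination is therefore a route. If the channels are reciprocal, interference that travels away from the destination also reveals a route. One may then hope that a flow which uses all its shortcuts meets little interference.

We prove that this is so, up to a polylogarithmic factor, when the total traffic is bounded and either power is limited per link or each node uses one link at a time. The only assumption on the gains is symmetry. The per-slot problem remains hard to approximate within $N^{1-\epsilon}$ in these same networks, so the policy cannot be analyzed by comparing it with the per-slot optimum. We compare it instead with the traffic that has to cross each backlog level.

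Sections II and III give the model and the main results. Sections IV–VI develop the algorithms. Section VII examines tightness, hardness, and earlier work. The main proofs are in the Appendix.

## II. System Model

There are $N\ge2$ nodes, and every ordered pair $(i,j)$ of distinct nodes is a link. We write $n:=\lceil\log_2N\rceil$; logarithms without a base are natural. Let $a_{ij}\ge0$ be the signal-to-noise ratio (SNR) at $j$ when $i$ transmits at unit power, with $a_{ii}=0$. The gains are fixed and known to the controller. The network is *reciprocal* if $a_{ij}=a_{ji}$ for all $i,j$. This is the case for identical radios sharing a band in a reciprocal medium. The *peak link rate* is $R:=\max_{i,j}\log(1+a_{ij})$.

Let $p_{ij}\ge0$ be the power on link $(i,j)$. Node $i$ radiates $P_i:=\sum_jp_{ij}$, and node $j$ receives $S_j:=\sum_ka_{kj}P_k$. As in [18], interference is treated as noise, and a node cannot listen while it talks. The link rate is thus

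$$c_{ij}(\mathbf p):=\log\Big(1+\frac{a_{ij}p_{ij}}{1+S_j-a_{ij}p_{ij}}\Big)\tag{1}$$

if $P_j=0$, and zero otherwise. We assume no spreading gain; one would only increase the rates. When $P_j=0$, the inequalities $z/(1+z)\le\log(1+z)\le z$ give

$$\frac{a_{ij}p_{ij}}{1+S_j}\le c_{ij}\le a_{ij}p_{ij},\qquad\text{and}\qquad c_{ij}\le\frac{2a_{ij}p_{ij}}{1+S_j}\ \text{ if }a_{ij}p_{ij}\le1.\tag{2}$$

We consider three kinds of power constraint.

- *Per link* (PL): $p_{ij}\le1$ for every link. This is the constraint in the custom algorithms and the simulations of [18].
- *Single transceiver* (ST): $p_{ij}\le1$, and the links with positive power are node-disjoint. Equivalently, each node has a unit power budget and one partner at a time.
- *Per node with multipacket reception* (PN): $P_i\le1$ for every node, and a node may take part in any number of links.

## III. Maximum Throughput

Suppose first that there is one destination $t$. Traffic enters each node $i\ne t$ at mean rate $\lambda_i$, and $|\boldsymbol\lambda|:=\sum_i\lambda_i$. Arrivals are i.i.d. over slots, with finite second moments. Let $W_i$ be the backlog of node $i$, with $W_t=0$, and let $D_{ij}:=(W_i-W_j)^+$. The per-slot problem is

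$$\mathsf{BPPC}:\qquad\max_{\mathbf p}\ \Psi(\mathbf p):=\sum_{i,j}D_{ij}c_{ij}(\mathbf p).\tag{3}$$

The network is *stable* if the time average of its expected total backlog is bounded. The *stability region* $\Lambda$ is the closure of the set of $\boldsymbol\lambda$ that can be routed within link capacities from the convex hull of the vectors $\mathbf c(\mathbf p)$. No policy is stable outside $\Lambda$, and exact solution of (3) gives stability in its interior [19], [20].

Our benchmark is an *ideal network* that has no interference and whose rates are linear in power. For PL let $\mathcal X$ be the set of vectors $\mathbf x$ with $0\le x_{ij}\le1$. For ST let $\mathcal X$ be the set of $\mathbf x\ge\mathbf 0$ with $\sum_j(x_{ij}+x_{ji})\le1$ for all $i$ (cf. [8]). The *ideal region* $\Lambda_0$ consists of the $\boldsymbol\lambda$ that can be routed within capacities $a_{ij}x_{ij}$ for some $\mathbf x\in\mathcal X$. It is described by a linear program, and $\Lambda\subseteq\Lambda_0$ by (2).

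For a single source, let $T^*$ and $F$ be the largest rates in $\Lambda$ and $\Lambda_0$. Under PL, $F$ is the minimum cut between source and destination in the graph with edge weights $a_{ij}$. In the next two claims we assume, without loss of generality, that the links with positive SNR connect the network.

*Claim 1:* There is an absolute constant $\kappa$ such that the following holds, with $\alpha:=\kappa n^2$, for every reciprocal network with one destination under PL or ST. Let $\epsilon>0$. Back-pressure routing, with powers computed by the deterministic polynomial-time algorithms of Section V, is stable whenever $\boldsymbol\lambda':=(1+\epsilon)\alpha\boldsymbol\lambda$ satisfies

$$\boldsymbol\lambda'\in\Lambda_0\quad\text{and}\quad|\boldsymbol\lambda'|\le1.$$

In particular, it is stable whenever $(1+\epsilon)(R+2)\alpha\boldsymbol\lambda\in\Lambda$. For a single source,

$$\frac{\min\{1,F\}}{\kappa n^2}\le T^*\le\min\{R+2,F\}.\tag{4}$$

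Under PL, (4) is an approximate max-flow min-cut theorem for networks with interference. If all SNRs are at most polynomial in $N$, then $R=O(\log N)$, and the policy attains an $\Omega(1/\log^3N)$ fraction of the stability region. No lower bound on the SNRs is needed.

For general traffic, let $\lambda_{it}$ be the rate from $i$ to $t$, let $|\boldsymbol\lambda|:=\sum_{i,t}\lambda_{it}$, and define $\Lambda$ and $\Lambda_0$ by multicommodity routing.

*Claim 2:* For every reciprocal network under PL or ST, with any number of destinations, there is a randomized polynomial-time back-pressure policy with the following property. For some $\alpha=O(n^3)$ and every $\epsilon>0$, it is stable whenever $\boldsymbol\lambda':=(1+\epsilon)\alpha\boldsymbol\lambda$ satisfies $\boldsymbol\lambda'\in\Lambda_0$ and $|\boldsymbol\lambda'|\le1$.

Neither policy needs to know $\boldsymbol\lambda$.

## IV. Convex Approximation

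We replace (3) by a concave maximization. Assign a real *level* $w_i$ to each node; for one destination, $\mathbf w$ will be the backlog vector. Define

$$\Phi(\mathbf w):=\max_{\mathbf x\in\mathcal X}\int_{\mathbb R}\min\Big\{1,\sum_{(i,j):\,w_i>\theta>w_j}a_{ij}x_{ij}\Big\}\,d\theta.\tag{5}$$

Without the minimum, this would be the BPPC problem of the ideal network. The minimum withdraws any reward for sending more than unit rate across a level $\theta$.

This truncation loses nothing that stability requires. Suppose $\boldsymbol\lambda\in\Lambda_0$ and $|\boldsymbol\lambda|\le1$, and take an $\mathbf x$ that supports $\boldsymbol\lambda$. For almost every $\theta$, the traffic with source above $\theta$ and destination below $\theta$ must use the links that cross $\theta$. Its total rate is also at most one. Integrating over $\theta$ gives

$$\Phi(\mathbf w)\ge\sum_{i,t}\lambda_{it}(w_i-w_t)^+.\tag{6}$$

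The main technical result is that the real network can come close to $\Phi$.

*Claim 3:* Let the network be reciprocal, under PL or ST. Let $\mathbf w\in\mathbb R^N$, and let $D_{ij}\ge0$ be any link weights with $D_{ij}+D_{ji}\ge|w_i-w_j|$. Algorithms 1 and 2 return an admissible $\mathbf p$ with

$$\sum_{i,j}D_{ij}c_{ij}(\mathbf p)\ge\frac{\Phi(\mathbf w)}{\kappa n^2},$$

where $\kappa$ is an absolute constant.

## V. Custom Algorithms

For a set $E$ of links, let $\mu(E)$ be its total SNR under PL, and the largest total SNR of a node-disjoint subset of $E$ under ST. In both cases $\mu$ is monotone and subadditive. For disjoint node sets $A$ and $B$ we write $\mu(A,B):=\mu(A\times B)$. The notation $[x,y]$ stands for the nodes $x,\dots,y$.

The first algorithm cuts the sorted list of nodes into blocks, making each step as long as it can be while still carrying unit ideal rate. This exhausts the shortcuts, so nonadjacent blocks are only weakly coupled. The algorithm then forms a few link sets, called *phases*, in which each link has a nominal power $q_{ij}\le1$. The *weight* of a phase $E$ is

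$$\omega(E):=\sum_{(i,j)\in E}a_{ij}q_{ij}(w_i-w_j).$$

**Algorithm 1:** `Phase Construction`

1) *Blocks.* Relabel the nodes so that $w_1\ge\dots\ge w_N$, and set $z_1:=1$. While $z_r<N$, let $z_{r+1}$ be the largest $y>z_r$ with $\mu([1,z_r],[y,N])\ge1$, or $z_r+1$ if there is no such $y$. The sequence ends at $z_M=N$. The blocks are $B_1:=\{1\}$ and $B_r:=[z_{r-1}+1,z_r]$. Call a link, or a pair of nodes, *long* if its two block indices differ by at least 2.

2) *Short phases.* For $r<M$, let $\mu_r:=\mu(B_r,\{z_{r+1}\})$. *Group* $r$ consists of all links from $B_r$ to $z_{r+1}$ under PL, and of one strongest such link under ST. Its links have nominal power $1/\max\{1,\mu_r\}$. Form three phases by collecting the groups according to $r$ modulo 3.

3) *Long phases.* These use long links $(i,j)$ with $i<j$, at nominal power 1.
   - PL: For $h=0,\dots,n-1$, phase $h$ contains the links for which bit $h$ is the highest bit in which $i-1$ and $j-1$ differ. Each of these links joins two sibling dyadic intervals of length $2^h$. The links joining the same two intervals form a group.
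   - ST: There is one phase, the greedy matching obtained by scanning the links in decreasing order of $a_{ij}(w_i-w_j)$.

4) *Thinning.* For each long phase, choose bits $\xi_0,\dots,\xi_M$. Block $B_r$ *sends* if $\xi_{r-1}=\xi_r=1$, and *listens* if $\xi_{r-1}=\xi_r=0$. Keep only the links from a sending block to a listening block. Choose the bits so that at least $1/16$ of the weight is kept.

Step 4 can always be carried out. A long link depends on four distinct bits, so it survives a uniformly random choice with probability $1/16$. The method of conditional expectations finds a choice that is at least as good as the average.

The second algorithm splits each phase into power vectors under which every active receiver sees bounded total power. The *reverse* of a phase has the same groups and nominal powers, with every link reversed. Reverse phases are needed only when there are several destinations.

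**Algorithm 2:** `Split and Select`

1) For each phase, and for its reverse, form candidate vectors as follows. A link that is switched on uses its nominal power.
   - PL: Each transmitter $k$ belongs to one group; let $q_k$ be the nominal power of that group. For each receiver $j$ compute $s_j:=\sum_ka_{kj}q_k$, summed over all transmitters of the phase. Within each group, rank the receivers $1,2,\dots$ by decreasing $s_j$. For $g=0,\dots,n-1$, candidate $g$ switches on the links of the phase whose receiver has rank in $[2^g,2^{g+1})$.
   - ST: Compute the $S_j$ with all remaining links of the phase switched on. The links whose receiver has $S_j\le26$ form a candidate. Remove them, and repeat until no link remains.

2) Add the candidates that use a single link at unit power.

3) Return the candidate with the largest value of $\sum_{i,j}D_{ij}c_{ij}$.

The guarantees survive any step that does not decrease the objective. One may, for instance, also run the adaptive successive approximation algorithm of [18] and keep the better of the two vectors.

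Exact symmetry is not essential. If $a_{ij}\le\beta a_{ji}$ for all pairs, build the candidates from the SNRs $\max\{a_{ij},a_{ji}\}$ and evaluate them with the true rates. The true received powers and the true ideal region are no larger than those of the symmetrized network, and each signal is smaller by at most a factor $\beta$. The proofs then go through with $\alpha$ multiplied by $\beta$.

## VI. Complexity

We count arithmetic operations per slot, for one destination. Since $\mu([1,z_r],[y,N])$ is nonincreasing in $y$, the blocks require $O(N)$ evaluations of $\mu$.

Under PL these evaluations take $O(N^2)$ operations in total, using two-dimensional prefix sums. There are $O(n^2)$ candidates other than single links, and each is built and evaluated in $O(N^2)$ operations. The total is $O(N^2\log^2N)$, which is nearly linear in the number of links. For comparison, the worst-case bound given in [18] is $O(N^7)$. Under ST each evaluation of $\mu$ is an assignment problem, and the total is $O(N^4)$.

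## VII. Baselines

### A. Assessing the Quality of Approximation

By Claim 1, any reciprocal network in which links of SNR at least one connect source and destination has $T^*=\Omega(1/\log^2N)$. Under ST, the exponent cannot be improved.

*Claim 4:* For infinitely many $N$ there is a reciprocal single-flow network with all SNRs at most one in which, under ST,

$$F\ge\frac12\qquad\text{and}\qquad T^*=O\Big(\frac{(\log\log N)^3}{\log^2N}\Big).$$

Inequality (4) estimates $T^*$ within a factor $O((1+R)\log^2N)$ in polynomial time. The next claim shows that no such estimate exists for the per-slot problem, and that the restrictions behind (4) are needed.

*Claim 5:* Fix $\epsilon>0$. Unless NP = ZPP, no polynomial-time algorithm estimates any of the following for single-flow networks:

(a) the optimal value of (3) within $N^{1-\epsilon}$, for reciprocal networks with SNRs in $\{0,1\}$;

(b) $T^*$ within $N^{1-\epsilon}$, for reciprocal networks with $R=O(N)$;

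(c) $T^*$ within $N^{1-\epsilon}$, for nonreciprocal networks with $R=O(\log N)$;

(d) $T^*$ within $N^{1/5-\epsilon}$, for reciprocal networks with SNRs at most one, under PN.

Parts (a)–(c) hold under each of PL, ST, and PN.

By (b), the factor $1+R$ in the estimate cannot be replaced by $(1+R)^{1-\epsilon}$. By (d), per-link and per-node constraints lead to very different throughput problems, although the algorithms of [18] handle them alike. Under PN many nodes can pool their power towards one receiver, while that receiver has only one budget with which to reply. This breaks reciprocity at the network level.

### B. Prior Art

Jain *et al.* [10] proved that multihop throughput is hard to approximate in a conflict graph model, and Claim 5(c) is in the same spirit. For geometric path loss, approximation algorithms appear in [4], [6], and [12]. The ratios in [9] are doubly logarithmic in the diversity of link lengths and rates. These results capture spatial reuse by many flows, which our bound on the total rate does not, but they need the geometry. Bodlaender and Halldórsson [2] transfer such results to arbitrary gains. Their ratios depend on a metricity parameter, and they show that exponential dependence on it is unavoidable for link selection. We know of no earlier polylogarithmic throughput guarantee for the model (1) with arbitrary symmetric gains.

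The closest use of reciprocity is by Kannan and Viswanath [11]. They show that routing, on top of suitable physical-layer codes, approaches the cut-set bound in several classes of reciprocal networks. These include networks of non-interacting broadcast and multiple access channels, and fast fading networks. For fixed interfering channels their result concerns degrees of freedom. Cut-based bounds for product-form traffic appear in [17]. Our setting has fixed gains, finite SNR, and receivers that treat all interference as noise, and our benchmark is not the information-theoretic capacity.

Several of our tools are known. The reduction of many flows to a line uses Bourgain's embedding [3], [14], as in [11]. Activating every third layer is the familiar way to pipeline a shortest path in a radio network, and the doubling classes of Algorithm 2 resemble the Decay procedure of [1]. The drift argument is standard [19], [20]. It is usually combined with an approximation of the per-slot optimum [13], which Claim 5(a) rules out here.

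## VIII. Conclusion

The hardness of back-pressure power control does not prevent provably good throughput with arbitrary gains. In a reciprocal network under per-link or single-transceiver constraints, traffic of bounded total rate loses only a polylogarithmic factor to interference, and a polynomial-time back-pressure policy achieves this.

The results are worst-case and asymptotic. The constant $\kappa$ in the proof is large, the policy is centralized, and we report no simulations. The best exponent under per-link constraints remains open, as does the need for a third logarithmic factor with many destinations.

## Appendix

*Proof (Claim 3):* We show that every phase can be served in at most $n$ slots, and that some phase has weight $\Omega(\Phi/n)$.

*Step 1: Long links are weak across every cut.* By the choice of $z_{r+1}$,

$$\mu\Big(\bigcup_{r'\le r}B_{r'},\ \bigcup_{r'\ge r+2}B_{r'}\Big)<1\quad\text{for every }r.\tag{7}$$

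Let $x\in B_r$, and let $(i,j)$ be long with $i\le x<j$. According as the block index of $i$ is $r$, $r-1$, or smaller, that of $j$ is at least $r+2$, $r+1$, or $r$. Three applications of (7) give

$$\mu\big(\{(i,j)\text{ long}:i\le x<j\}\big)<3\quad\text{for every }x.\tag{8}$$

By reciprocity, (8) bounds the coupling across the cut in both directions.

Put $\sigma_r:=\min\{1,\mu_r\}$, which is the sum of $a_{ij}q_{ij}$ over short group $r$. Every phase, and its reverse, has the following property.

(∗) No node is both a transmitter and a receiver. If $k$ is a transmitter and $j$ is a receiver, then either the pair is long, or the phase is short and $(k,j)$ is one of its links.

For a long phase this holds because a sending block and a listening block are never equal or adjacent. For a short phase it holds because $|(r+1)-r'|\ge2$ whenever $r'\equiv r\pmod 3$ and $r'\ne r$.

*Step 2: Splitting under PL.* Fix a phase or its reverse, and fix one of its groups. The receivers of the group lie in an interval of labels that contains no transmitter of the phase. By (8), applied at both ends of this interval, long pairs contribute at most 6 to the sum of $s_j$ over these receivers. By (∗), the other pairs contribute at most 1. The receiver of rank $\varrho$ therefore has $s_j\le7/\varrho$.

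In candidate $g$, each transmitter $k$ serves at most $2^g$ receivers, so $P_k\le2^gq_k$. Each active receiver has rank at least $2^g$, so $S_j\le2^gs_j\le7$. All ranks are below $2^n$, so the $n$ candidates cover the phase.

*Step 3: Splitting under ST.* Every phase is a matching. Suppose that $u$ of its links remain, and list their endpoints in order as $v_1<\dots<v_{2u}$. For a fixed integer $b$, the pairs $(v_e,v_f)$ with $e<f$ and $e+f=b$ are disjoint, and all of them cross the cut just after $v_{\lfloor b/2\rfloor}$. By (8), the long ones among them have total SNR below 3. There are fewer than $4u$ values of $b$, so all long pairs among the endpoints have total SNR below $12u$.

By (∗), the other pairs add at most 1 to each $S_j$. Hence, with all remaining links on, the sum of $S_j$ over the $u$ receivers is below $13u$. Fewer than $u/2$ receivers have $S_j>26$. The procedure thus ends within $n$ rounds, and $S_j\le26$ at every active receiver of every candidate.

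Under either constraint, (2) now shows that each link of a phase $E$, and its reverse, has rate at least $a_{ij}q_{ij}/27$ in one of at most $2n$ candidates. Since $D_{ij}+D_{ji}\ge w_i-w_j$, the objective values of these candidates sum to at least $\omega(E)/27$. Let $\omega^*$ be the largest weight of a phase after thinning. The returned vector satisfies

$$\sum_{i,j}D_{ij}c_{ij}\ge\frac{\omega^*}{54n}.\tag{9}$$

*Step 4: Bounding $\Phi$ under PL.* We first fix notation for both constraints. Take an optimal $\mathbf x$ in (5), and let $\delta(\theta)$ be the integrand. It vanishes outside $[w_N,w_1]$. *Gap* $r$ is the interval $(w_{z_{r+1}},w_{z_r})$, and $\Delta_r$ is its length. Every link of short group $r$ has $w_i-w_j\ge\Delta_r$, so

$$U:=\sum_r\Delta_r\sigma_r\le3\omega^*.$$

A link $(i,j)$ *spans* gap $r$ if $i\le z_r$ and $j\ge z_{r+1}$. Such a link crosses every $\theta$ in the gap. If it is not long, it goes from $B_r$ to $z_{r+1}$. Call gap $r$ *saturated* if $\mu([1,z_r],[z_{r+1},N])\ge1$. An unsaturated gap has $z_{r+1}=z_r+1$, so the links crossing any $\theta$ in it are exactly the links that span it.

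Now assume PL. For $\theta$ in gap $r$, whether saturated or not,

$$\delta(\theta)\le\min\{1,\mu([1,z_r],[z_{r+1},N])\}\le\sigma_r+\sum_{\substack{(i,j)\text{ long}\\ w_i>\theta>w_j}}a_{ij}.$$

The last sum integrates to the total weight of the $n$ long phases before thinning. Hence $\Phi\le U+16n\omega^*\le19n\omega^*$.

*Step 5: Bounding $\Phi$ under ST.* For each link $(i,j)$ of the greedy matching, before thinning, put $y_i=y_j:=a_{ij}(w_i-w_j)$. Put $y_i:=0$ at unmatched nodes. Then $Y:=\sum_iy_i\le32\omega^*$. Each long link with $i<j$ was either chosen or blocked by a link at least as heavy, so

$$a_{ij}(w_i-w_j)\le y_i+y_j.\tag{10}$$

Let $\theta$ lie in gap $r$. There are three cases.

- The gap is unsaturated. The constraint on $\mathbf x$ at node $z_{r+1}$ shows that the crossing links that are not long contribute at most $\mu_r=\sigma_r$. Thus $\delta(\theta)\le\sigma_r+\zeta(\theta)$, where $\zeta(\theta)$ is the sum of $a_{ij}x_{ij}$ over the long links crossing $\theta$. By (10) and $\mathbf x\in\mathcal X$, we have $\int\zeta\le Y$.

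- The gap is saturated and $\sigma_r\ge1/2$. Then $\delta(\theta)\le2\sigma_r$.

- The gap is saturated and $\sigma_r<1/2$. Some matching of spanning links has total SNR at least 1, and at most one of its links is not long. Its long links therefore have total SNR above $1/2$. By (10), each of them satisfies $a_{ij}\le y_i/|w_i-\theta|+y_j/|w_j-\theta|$. Apart from the finitely many values $w_i$, every such $\theta$ lies in

$$\Theta:=\Big\{\theta:\sum_i\frac{y_i}{|w_i-\theta|}\ge\frac12\Big\}.$$

We bound the measure of $\Theta$, and may assume $Y>0$. The points within $Y/N$ of some $w_i$ have measure at most $2Y$. At any other point of $\Theta$, the terms with $|w_i-\theta|\ge4Y$ sum to at most $1/4$. The terms with $Y/N<|w_i-\theta|<4Y$ must then sum to at least $1/4$. This last sum has integral $2Y\log(4N)$ over the real line. By Markov's inequality, $|\Theta|\le2Y+8Y\log(4N)$.

Adding the three cases, and using $\log(4N)\le3n\log2$, we obtain

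$$\Phi\le2U+3Y+8Y\log(4N)\le640\,n\,\omega^*.$$

Together with (9), this proves the claim with $\kappa=54\cdot640$. ■

*Proof (Claim 1):* In each slot, run Algorithms 1 and 2 with $\mathbf w=\mathbf W$, and forward data on the links with $D_{ij}>0$. Let $\Psi$ be the objective value obtained. By Claim 3, and by (6) applied to $\boldsymbol\lambda'$,

$$\Psi\ge\frac{\Phi(\mathbf W)}{\alpha}\ge(1+\epsilon)\sum_i\lambda_iW_i.\tag{11}$$

Fix a spanning tree of links with positive SNR, and let $\gamma>0$ be the least value of $\log(1+a_{ij})$ on it. The tree path from the longest queue to $t$ contains a link with $D_{ij}\ge\max_kW_k/N$. Since single links are candidates, $\Psi\ge\gamma\max_kW_k/N$.

The next backlog $W_i'$ of a node $i\neq t$ is at most $(W_i-\text{outgoing rate})^+$ plus its incoming rate and its arrivals. Square this bound and sum over the nodes. Link rates are at most $R$, and arrivals have finite second moments, so for some finite constant $C_0$,

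$$\mathbb E\Big[\sum_i(W_i')^2-\sum_iW_i^2\,\Big|\,\mathbf W\Big]\le C_0+2\sum_i\lambda_iW_i-2\Psi\le C_0-\frac{2\epsilon\gamma}{(1+\epsilon)N}\max_kW_k.$$

Summing over slots bounds the long-run average of $\mathbb E\max_kW_k$ by $(1+\epsilon)C_0N/(2\epsilon\gamma)$. This proves stability, and with it the lower bound in (4).

It remains to bound the total rate into $t$ in one slot. The incoming link with the largest $a_{it}p_{it}$ has rate at most $R$. Every other incoming link has $a_{it}p_{it}\le S_t/2$, and hence rate at most $2a_{it}p_{it}/S_t$. The total is at most $R+2$. Thus every vector of $\Lambda$, divided by $R+2$, lies in $\Lambda_0$ and has total rate at most one. The remaining assertions follow. ■

*Extension to Multiple Flows (Proof of Claim 2):* Node $i$ keeps a backlog $W_i^t$ for each destination $t$, with $W_t^t=0$. Let $D_{ij}:=\max_t(W_i^t-W_j^t)^+$. A link with $D_{ij}>0$ serves a destination that attains the maximum. The function

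$$d(i,j):=\max_t|W_i^t-W_j^t|=\max\{D_{ij},D_{ji}\}$$

is a pseudometric, and $d(i,t)\ge W_i^t$.

We use the following form of Bourgain's embedding [3], [14]. Draw $g$ uniformly from $\{1,\dots,n+1\}$. Put each node in a set $A$ independently with probability $2^{-g}$. Let $w_i:=\min_{k\in A}d(i,k)$, with $\mathbf w:=\mathbf 0$ if $A$ is empty. Then, for an absolute constant $\kappa'$ and all $i,j$,

$$|w_i-w_j|\le d(i,j)\qquad\text{and}\qquad\mathbb E|w_i-w_j|\ge\frac{d(i,j)}{\kappa'n}.$$

In each slot, draw a fresh $\mathbf w$ and run Algorithms 1 and 2. The first inequality shows that Claim 3 applies. The SNRs and the set $\mathcal X$ are invariant under reversal of all links, so $\Phi(-\mathbf w)=\Phi(\mathbf w)$. Applying (6) to both $\mathbf w$ and $-\mathbf w$ gives $2\Phi(\mathbf w)\ge\sum_{i,t}\lambda'_{it}|w_i-w_t|$. With $\alpha:=2\kappa\kappa'n^3$, it follows that

$$\mathbb E[\Psi\mid\mathbf W]\ge(1+\epsilon)\sum_{i,t}\lambda_{it}W_i^t.$$

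This replaces (11). The single-link candidates give $\Psi\ge\gamma\max_{i,t}W_i^t/N$, and the drift argument above applies to $\sum_{i,t}(W_i^t)^2$. ■

The remaining proofs use the following bound. A flow $f$ of value $T$ from $s$ to $t$ satisfies $\sum_{i,j}(w_i-w_j)f_{ij}=T(w_s-w_t)$ for any levels $\mathbf w$. Hence

$$T^*(w_s-w_t)\le\sup_{\mathbf p}\sum_{i,j}(w_i-w_j)^+c_{ij}(\mathbf p).\tag{12}$$

*Proof (Claim 4):* Let $\ell$ be a large integer, and put $J:=2^\ell$, $h:=\lfloor J/(2\ell)\rfloor$, and $\rho:=1/h$. Arrange the nodes in a row, divided into consecutive regions $u=1,\dots,h$ of sizes $N_u:=2^JJ^{8u}$. Then $\log N=\Theta(J)$. The source is the first node, and the destination is the last. The symmetric SNRs are

- $d^{-1-\rho}$ for two nodes of the same region that are $d$ positions apart;
- $1$ for the last node of a region and the first node of the next;
- $J^{-4}/N_u$ for every other pair from regions $u<v$.

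Consecutive nodes have unit SNR, so $F\ge1/2$.

Let the level fall by $1/N_u$ at each step inside region $u$, and stay constant at each step between regions. Then $w_s-w_t\ge h/2$. Fix $\mathbf p$ admissible under ST. We bound the sum in (12).

Each node transmits on at most one link. Links between regions therefore contribute at most $\sum_uN_u(J^{-4}/N_u)h\le J^{-2}$. By (2), a link $(k,j)$ of length $d$ inside region $u$ contributes at most

$$\frac{2d^{-\rho}P_k}{N_u(1+S_j)}.\tag{13}$$

Let $\pi_u\le1$ be the mean of $P_k$ over region $u$. A region with $\pi_u<J^{-2}$ contributes at most $2J^{-2}$. Let $v$ be the last region with $\pi_v\ge J^{-2}$, if there is one. Every node $j$ of an earlier region $u$ has $S_j\ge\pi_vN_vJ^{-4}/N_u\ge J^2$, so such a region also contributes at most $2J^{-2}$. The regions other than $v$ thus contribute $O(1/J)$ in total.

In region $v$, links with $d>2^{J/2}$ have $d^{-\rho}\le1/J$, and together contribute at most $2/J$. Consider a link $(k,j)$ with $d\le2^{J/2}$ and positive rate, so that $P_k>0=P_j$. For $0\le e<J$, divide the region into consecutive cells of $2^e$ nodes, and let $\bar P_e(k)$ be the mean power in the cell containing $k$. Let $I$ be the set of $h$ consecutive integers starting at $\lceil\log_2d\rceil$. All of them are below $J$.

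For $e\in I$, every node of the cell of $k$ is within $2^{e+1}$ positions of $j$, and $2^{(e+1)\rho}\le4d^\rho$. Each such node other than $j$ therefore has SNR at least $2^{-e}d^{-\rho}/8$ at $j$. The cells are nested, so summing a geometric series for each node gives

$$\sum_{e\in I}\bar P_e(k)\le16\,d^\rho S_j.$$

By the inequality of arithmetic and harmonic means, (13) is at most

$$\frac{32P_k}{N_v\sum_{e\in I}\bar P_e(k)}\le\frac{32}{h^2N_v}\sum_{e=0}^{J-1}\frac{P_k}{\bar P_e(k)}.$$

For fixed $e$, the ratios $P_k/\bar P_e(k)$ sum to at most $N_v$ over the transmitters of the region. These links therefore contribute at most $32J/h^2$.

The sum in (12) is thus $O(J/h^2)$, and $T^*=O(J/h^3)=O(\ell^3/J^2)$. ■

*Proof (Claim 5):* We use two published results. Unless NP = ZPP, for every $\epsilon>0$, neither of the following can be estimated within $m^{1-\epsilon}$ in polynomial time: the maximum size $\iota$ of an induced matching in an $m$-vertex bipartite graph [5], and the chromatic number $\chi$ of an $m$-vertex graph [21]. The second result extends to the fractional chromatic number $\chi_f$, because $\chi_f\le\chi\le(1+\log m)\chi_f$ [15].

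(a) Take a bipartite graph with sides $V_1,V_2$ and at least one edge. Give unit SNR to its edges, in both directions, and zero SNR to all other pairs. Set the backlogs to 1 on $V_1$ and to 0 on $V_2$, and place the destination in $V_2$. Switching on an induced matching gives $\Psi=\iota\log2$. We show that $\Psi(\mathbf p)=O(\iota\log^2m)$ for every $\mathbf p$ admissible under PL, the weakest of the three constraints.

For each nonisolated $k\in V_1$, let $j(k)$ be a neighbor with the least $S_j$. By (2), the total rate out of $k$ is at most $2P_k/(1+S_{j(k)})$. Nodes with $P_k<1/m$ contribute at most 2 in total. Divide the others into $O(\log m)$ classes, in each of which the powers $P_k$ agree within a factor 2. Let $g_k\ge1$ be the number of members of the class of $k$ that are adjacent to $j(k)$. Then $S_{j(k)}\ge g_kP_k/2$, so the rate out of $k$ is at most $4/g_k$.

Divide each class into $O(\log m)$ subclasses with $g\le g_k<2g$, where $g$ is a power of two. In a subclass of size $b$, join distinct members $k$ and $k'$ if $k'$ is adjacent to $j(k)$ or $k$ is adjacent to $j(k')$. This graph has average degree at most $4g-4$. By Turán's theorem it has an independent set of size at least $b/(4g)$. The corresponding links $(k,j(k))$ form an induced matching, so $b\le4g\iota$. The subclass therefore contributes at most $16\iota$, which proves (a).

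(b) To the same graph, add a source joined to all of $V_1$ and a destination joined to all of $V_2$, with symmetric SNR $2^m-1$. Then $N=m+2$ and $R=m\log2$. Put level 1 on the source and on $V_1$, and level 0 elsewhere. Only links from $V_1$ to $V_2$ contribute to (12), and the argument of (a) gives $T^*=O(\iota\log^2m)$.

Conversely, take a maximum induced matching. Using one link at a time, the source can deliver $\log2$ nats to each matched node of $V_1$ in total time $\iota/m\le1$. The matching forwards these data in unit time, and the destination collects them in time at most 1. Hence $T^*\ge(\iota\log2)/3$.

(c) and (d) Let $H$ be a graph on $\{1,\dots,m\}$, with $m\ge2$. We may assume that it contains all edges $\{v,v+1\}$, since adding them at most doubles $\chi_f$. The network has hubs $b_0,\dots,b_m$ and relay sets $X_1,\dots,X_m$. The source is $b_0$, and the destination is $b_m$.

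For (c), each $X_v$ is a single node. The nonzero SNRs are 1 from $b_{v-1}$ to $X_v$, 1 from $X_v$ to $b_v$, and $m^2$ from $X_v$ to $b_u$ for each edge $\{u,v\}$ with $u<v$.

For (d), each $X_v$ has $m^4$ nodes, and the SNRs are symmetric. Each node of $X_v$ has SNR 1 with $b_{v-1}$, SNR $m^{-4}$ with $b_v$, and SNR $m^{-2}$ with $b_u$ for each edge $\{u,v\}$ with $u\le v-2$. All other SNRs are zero.

In both networks, call the links from $X_v$ to $b_v$ *stage* $v$, and let $\pi_v$ be the mean of $P_k$ over $X_v$. The total rate of stage $v$ is at most $\min\{1,\pi_v\}$. If $\{u,v\}$ is an edge with $u<v$, then $b_u$ receives power at least $m^2\pi_v$ from $X_v$, so stage $u$ has rate at most $1/(1+m^2\pi_v)$. The stages with rate above $1/m$ therefore form an independent set of $H$.

By linear programming duality there are weights $\nu_v\ge0$ that sum to $\chi_f\le m$ and give every independent set weight at most 1. Assign level $\sum_{v'\ge v}\nu_{v'}$ to $b_{v-1}$ and to $X_v$, and level 0 to $b_m$. The stages contribute at most $1+\chi_f/m\le2$ to the sum in (12). In (c) no other link contributes. In (d) the only other contributing links go from a hub $b_u$ to a set $X_v$ with $v\ge u+2$. Under PN each hub sends total rate at most $m^{-2}$ on these links, over a level drop of at most $m$. They add at most 1 in all. Hence $T^*\le3/\chi_f$ in both networks.

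Conversely, switch on the stages of an independent set at full power. Each receiving hub has $S_j=1$, so each of these stages has rate at least $1/2$ by (2). A fractional coloring thus moves one nat through every stage in time $2\chi_f$. Next, let all hubs $b_{v-1}$ transmit at once, each serving the nodes of $X_v$ in rotation. Every receiver has $S_j\le2$, so each hub sends at rate at least $1/3$. Time sharing gives $T^*\ge1/(2\chi_f+3)\ge1/(5\chi_f)$. These vectors are admissible under all three constraints in (c), and under PN in (d).

Thus $T^*=\Theta(1/\chi_f)$, with $N=2m+1$ in (c) and $N=m^5+m+1$ in (d). ■
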